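# Honest and adaptive confidence corridors for varying coefficient regression with sparse functional data and a few pilot curves

Claude

*Autonomous unpublished manuscript*

**Abstract** A simultaneous confidence corridor built from sparse functional data cannot keep its level over rough coefficient functions and also shrink faster at smooth ones. We show that this obstruction disappears when a fixed number of subjects, the pilots, are observed densely enough, although the pilots leave the minimax estimation rate unchanged. The setting is a varying coefficient model with $d$ time-independent covariates and known bounds on scale and design. For Gaussian trajectories, $d$ completely observed pilots with linearly independent covariates yield a data-driven spline corridor that is honest without any smoothness assumption beyond continuity. Its width has the minimax order at every Hölder smoothness of the trajectories up to the spline order, and fewer pilots cannot achieve this. For trajectories that are only symmetric, the smallest sufficient number at level 95 % is $d+4$. In the Gaussian case we determine the optimal honest width, up to constants, when the pilots are recorded with noise on a grid and smoothness holds only on an unknown time window that is not too short. With a larger but still fixed number of complete pilots, we give a corridor with data-driven knots whose finite-sample coverage is exact, up to ties, under symmetry alone.

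**Keywords** Adaptation · Confidence corridor · Functional data · Honesty · Knots · Varying coefficient

**Mathematics Subject Classification** 62G08 · 62G15 · 62C20

## 1 Introduction

Functional data are called sparse when each subject is seen at a few irregular times, and dense when each is recorded on a fine grid. One study may contain both kinds, for example a large cohort seen at clinic visits and a handful of participants who wear a recording device. This paper asks what the handful can contribute to inference about the population.

We work with the varying coefficient model of Gu et al. (2014),

$$Y_{ij}=\mathbf X_i^{\mathsf T}\eta_i(T_{ij})+\sigma(T_{ij})\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N_i. \tag{1}$$

The covariates $\mathbf X_i\in\mathbb R^d$ do not depend on time, and the trajectories $\eta_i$ are independent copies of a random function $\eta:[0,1]\to\mathbb R^d$. The goal is a simultaneous confidence corridor (SCC) for the coefficient functions $m=(m_1,\dots,m_d)^{\mathsf T}=\mathsf E\eta$.

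Extending Ma et al. (2012), Gu et al. (2014) obtained asymptotically exact SCCs for Gaussian trajectories and Lipschitz $m$, using undersmoothed constant splines. They objected to earlier corridors that need a prior bound on the bias. They left open the data-driven choice of knots, splines of higher order, and calibration by resampling.

Later work includes the kernel corridors of Zheng et al. (2014) and the spline bands of Cai and Hu (2024), which cover sparse to dense designs. Minimax rates for mean functions are given by Cai and Yuan (2011) and Berger et al. (2023). Kassi and Patilea (2025) plug an estimated Hölder exponent into their confidence sets, assuming that the local exponent of the mean is constant.

The choice of knots meets a basic obstruction. Call a corridor *honest* over a class of laws if it has the nominal coverage under each of them. A corridor that is honest over rough functions must be as wide at smooth functions as the rough ones require; see Low (1997) and Genovese and Wasserman (2008).

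The known remedies change the question. One can exclude functions by self-similarity or separation conditions, as in Picard and Tribouley (2000), Giné and Nickl (2010), Hoffmann and Nickl (2011), Bull (2012) and Patschkowski and Rohde (2019). The width then depends on the constants chosen in the condition (Armstrong 2021). One can also impose a shape (Dümbgen 2003) or give up coverage at some points (Cai et al. 2014).

We show that for functional data the obstruction can be removed by design, with no coefficient function excluded and with coverage at every time. We add to (1) a fixed number $k$ of densely observed subjects, called *pilots*. The first three results below assume known bounds on scale and design, and concern smoothness up to the spline order.

1. For Gaussian trajectories and completely observed pilots, honest adaptation to the smoothness of the trajectories is possible exactly when the pilot covariates span $\mathbb R^d$. One pilot suffices for a mean function.
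2. Theorem 1 gives the optimal honest width for Gaussian trajectories, up to constants. It shows how this width depends on the pilot covariates, the size of the pilot grid, the pilot noise level, and the length of the time window on which smoothness holds.
3. Without Gaussianity the required number of pilots depends on the confidence level. Theorem 2 gives the sharp threshold for symmetric laws and, more generally, for laws whose mean has a given halfspace depth.
4. With more complete pilots, still a fixed number, Theorem 3 gives a corridor with data-driven knots and finite-sample exact coverage, up to ties, under symmetry alone. For Gaussian trajectories its width has the minimax order.

A fixed number of pilots does not improve the rate of estimation (Proposition 1). Their role is to certify that the bias of a spline fit is small.

Several ingredients are borrowed. A single normal observation bounds its own mean even when the variance is unknown (Abbott and Rosenblatt 1963; Edelman 1990). The probability $2^{-k}$ that $k$ symmetric errors all have a given sign underlies Hartigan (1969) and Kuchibhotla et al. (2024). We apply these scalar facts to a functional that measures the spline bias.

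The exact corridor uses the balanced half-samples of McCarthy (1969). It also smooths sparse residuals from a dense curve, as Cai et al. (2024) and Wilk and Holzmann (2026) do in two-population problems. The lower bounds use the Gaussian mixture method (Ingster and Suslina 2003). To our knowledge, the use of finitely many dense subjects to obtain honest adaptation, and the resulting thresholds and widths, are new.

Section 2 states the optimal widths. Section 3 constructs the corridors, and Sect. 4 gives the error decomposition behind them. Assumptions and proofs are in Appendix A. The paper contains no numerical study.

## 2 Spline estimation and optimal widths

Besides (1) we observe

$$Y_a^\circ(t)=\mathbf x_a^{\mathsf T}\eta_a^\circ(t)+\tau\varepsilon^\circ_{a,t},\qquad t\in\mathbb T,\quad 1\le a\le k, \tag{2}$$

where the $\eta_a^\circ$ are further copies of $\eta$ and $\mathbb T=\{(j-1/2)/M:1\le j\le M\}$. The pilots are called *complete* if instead $\mathbb T=[0,1]$ and $\tau=0$. Their covariates enter through

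$$\kappa=\min_{\mathbf u\ne0}\#\{a:\mathbf x_a^{\mathsf T}\mathbf u\neq0\}.$$

Thus $\kappa\ge1$ exactly when the $\mathbf x_a$ span $\mathbb R^d$. For $k\ge d$ one has $\kappa\le k-d+1$, with equality when any $d$ of the $\mathbf x_a$ are linearly independent.

Fix a spline order $q\ge1$. Knot spacings $h$ always belong to $\{1,1/2,1/4,\dots\}$. Let $\mathcal S_h$ be the space of functions that are polynomials of degree less than $q$ on each of the $1/h$ consecutive cells of length $h$, with no constraints at the knots. The case $q=1$ gives the constant splines of Gu et al. (2014). For responses $y_{ij}$, put

$$\Pi_h[y]=\operatorname*{argmin}_{g\in\mathcal S_h^d}\sum_{i=1}^nN_i^{-1}\sum_{j=1}^{N_i}\{y_{ij}-\mathbf X_i^{\mathsf T}g(T_{ij})\}^2,\qquad \hat m_h=\Pi_h[Y].$$

We take the minimizer of least $L^2$ norm, so that $\Pi_h$ is linear.

For an interval $I$, write $\|g\|_I=\sup_{t\in I}|g(t)|$ and

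$$e_h(g;I)=\inf_{g'\in\mathcal S_h}\|g-g'\|_I,\qquad [g]_{s,I}=\sup_{t\ne t'\in I}\frac{|g^{(s')}(t)-g^{(s')}(t')|}{|t-t'|^{s-s'}},\quad s'=\lceil s\rceil-1.$$

For vector functions each of these is the maximum over coordinates. We omit $I$ when $I=[0,1]$. If $I$ is a union of cells and $0<s\le q$, Taylor's formula gives

$$e_h(g;I)\le[g]_{s,I}\,h^s. \tag{3}$$

Throughout,

$$r(h)=\Big(\frac{\log n}{nh}\Big)^{1/2},\qquad \rho_s=\Big(\frac{\log n}{n}\Big)^{s/(2s+1)}.$$

Let $Z=\eta-m$, and let $\mathcal P_\beta$ be the class of laws satisfying Assumptions (A2)–(A4). These require normal measurement errors, a design density bounded above and below, and sub-Gaussian $Z(t)$. They also require $\|m\|\le1$ and, when $\beta>0$, the prior smoothness bound $[m]_\beta\le1$. The value $\beta=0$, allowed for complete pilots, imposes only continuity. We consider three subclasses:

- $\mathcal G_\beta$, in which $Z$ is Gaussian, with arbitrary dependence across times and coordinates;
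- $\mathcal D_\beta^{\rm sym}$, in which $Z$ and $-Z$ have the same law;
- $\mathcal D_\beta^\pi$, $0<\pi\le1/2$, in which $P\{\ell(Z)\ge0\}\ge\pi$ for every continuous linear functional $\ell$ on $C([0,1],\mathbb R^d)$.

Clearly $\mathcal G_\beta\subset\mathcal D^{\rm sym}_\beta\subset\mathcal D_\beta^\pi$. The kurtosis condition $\mathsf E\ell(Z)^4\le K_0\{\mathsf E\ell(Z)^2\}^2$ gives the last property with $\pi=1/(4K_0)$. Indeed, a centered variable $V$ of unit variance satisfies $P(V>0)\ge(\mathsf E|V|)^2/4\ge1/(4\mathsf EV^4)$.

A corridor $\mathcal C$ assigns a data-dependent interval to each pair $(l,t)$. It is honest over a class $\mathcal Q$ if, under every law in $\mathcal Q$, it contains all the values $m_l(t)$ simultaneously with probability at least $1-\alpha$. Let $|\mathcal C|_I$ be the supremum of the interval lengths over $l$ and $t\in I$.

Divide $[0,1]$ into *windows* $I$ of length $\delta$, and let $\mathcal Q(s,I)$ consist of the laws in $\mathcal Q$ with $\mathsf E[\eta]_{s,I}\le1$. The optimal honest width is

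$$\mathsf W(\mathcal Q;s,\delta)=\inf_{\mathcal C\text{ honest over }\mathcal Q}\ \max_I\ \sup_{P\in\mathcal Q(s,I)}\mathsf E_P|\mathcal C|_I .$$

Taking $\delta=1$ describes global adaptation. For $\delta<1$, the corridor must become narrow on whichever window carries smooth trajectories.

For $\kappa\ge1$ define

$$A=\delta^{-1/\kappa},\qquad \Delta=M^{-\beta}+\Big(\frac{A^2\tau^2\log n}{M}\Big)^{\beta/(2\beta+1)}, \tag{4}$$

with $\Delta=0$ for complete pilots. The symbol $\asymp$ denotes two-sided bounds for $n\ge n_0$, where $n_0$ and the constants do not depend on $n,M,\tau$ or $\delta$. Assumption (A5) requires $\alpha\le1/4$ and $\delta\ge n^{-\gamma}$ for a fixed $\gamma<1/(2q+1)$.

**Theorem 1** *Under Assumptions* (A1)–(A5), *for every $s>0$ with $\beta\le s\le q$,*

$$\mathsf W(\mathcal G_\beta;s,\delta)\asymp\begin{cases}\rho_\beta,&\kappa=0,\\[2pt] \min\big\{\rho_\beta,\ \delta^{-1/\{\kappa(2s+1)\}}\rho_s+\Delta\big\},&\kappa\ge1.\end{cases}$$

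*The corridor of Sect.* 3.2, *which does not depend on $s$, attains the upper bound for all these $s$. The lower bound remains true if the supremum is restricted to laws with $m=0$ on $I$.*

**Theorem 2** *Under Assumptions* (A1)–(A5) *with $\delta=1$, for every $s>0$ with $\beta\le s\le q$,*

$$\mathsf W(\mathcal D^\pi_\beta;s,1)\asymp\begin{cases}\rho_\beta,&(1-\pi)^\kappa>\alpha,\\[2pt] \min\{\rho_\beta,\ \rho_s+\Delta\},&(1-\pi)^\kappa<\alpha.\end{cases}$$

*The same holds for $\mathcal D_\beta^{\rm sym}$ with $\pi=1/2$. The corridor of Sect.* 3.2 *attains the upper bounds for all these $s$.*

The benchmark $\rho_s$ is the best rate available even when $s$ is known.

**Proposition 1** *Under Assumptions* (A1)–(A5), *for any fixed number of pilots, complete or not, and every $s>0$ with $\beta\le s\le q$,*

$$\inf_{\hat m}\sup_{P\in\mathcal G_\beta(s,[0,1])}\mathsf E_P\|\hat m-m\|\asymp\rho_s .$$

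**Remark 1** Smoothness here is that of the trajectories, as in Cai and Yuan (2011). By the last sentence of Theorem 1, no honest corridor can gain, uniformly over these classes, from $m$ being smoother than the trajectories.

**Remark 2** The factor $\delta^{-1/\{\kappa(2s+1)\}}$ is the price of local adaptation. Among $1/\delta$ windows there may be one on which $\kappa$ pilots all look smoother than the population by a factor $\delta^{1/\kappa}$. For complete pilots the price is bounded on windows of fixed length and polynomial in $n$ on polynomially shrinking ones.

## 3 Confidence regions

### 3.1 Existence of adaptive SCCs

For $\beta<s\le q$ we have $\rho_\beta/\rho_s\to\infty$. Say that *adaptation is possible* over $\mathcal Q$ if $\mathsf W(\mathcal Q;s,1)=\mathcal O(\rho_s)$. Theorems 1 and 2 give the following at once.

**Corollary 1** *Let Assumptions* (A1)–(A5) *hold, with $\delta=1$ and $\beta<s\le q$.*

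(i) *With complete pilots, adaptation is possible over $\mathcal G_\beta$ if and only if the pilot covariates span $\mathbb R^d$. The smallest sufficient number of pilots is $d$.*

(ii) *With complete pilots and $\alpha=0.05$, adaptation is possible over $\mathcal D_\beta^{\rm sym}$ if and only if $\kappa\ge5$. The smallest sufficient number of pilots is $d+4$.*

(iii) *With pilots on a grid and $\beta>0$, adaptation is possible over either class if and only if the corresponding condition on $\kappa$ holds and, for some $c>0$ and all large $n$,*

$$M\ge c\,\big\{\rho_s^{-1/\beta}+\tau^2\rho_s^{-(2\beta+1)/\beta}\log n\big\}.$$

Take the Lipschitz case $\beta=1$. If the pilots are measured without error, a grid of $\sqrt n$ points suffices for every $s\le q$, and this is a vanishing fraction of all measurements. Noisy pilots are more demanding. For $\tau=1$ and $s=2$, the required grid size has order $n^{6/5}(\log n)^{-1/5}$.

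### 3.2 Implementation

The constants $c_0,C_0$ below come from Proposition 2, and $C_1$ from Lemma 2. For complete pilots take $C_1=1$. For $\kappa\ge1$, let $c_x$ be the minimum, over unit vectors $\mathbf u$, of the $\kappa$th largest of the numbers $|\mathbf x_a^{\mathsf T}\mathbf u|$. It is positive by compactness. Put

$$K=2/(c_x\alpha),\qquad C_2=C_0\{1+(3K+1)C_1\}.$$

*Step 1 (default corridor).* For $\beta=0$ the default is $0\pm1$. For $\beta>0$ it is $\hat m_h\pm3C_0\rho_\beta$, where $h$ is the largest spacing not exceeding $\rho_\beta^{1/\beta}$. If $\kappa=0$ or $\Delta>c_0\rho_\beta$, report the default and stop.

*Step 2 (pilot curves).* For complete pilots let $S$ be the identity. Otherwise let $h_0$ be the smallest spacing that is at least $q\{\Delta+r(1)\}^{1/\beta}$, and let $Sg$ be the least squares fit from $\mathcal S_{h_0}$ to the values of $g$ on $\mathbb T$.

*Step 3 (knots).* For each window $I$, let $\hat h_I$ be the largest spacing $h\le\delta$ for which

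$$A\max_{a\le k}e_h(SY_a^\circ;I)\le2C_1\{r(h)+\Delta\}. \tag{5}$$

*Step 4 (corridor).* If $r(\hat h_I)+\Delta\le c_0\rho_\beta$, report on $I$, in every coordinate,

$$\hat m_{\hat h_I}(t)\pm C_2\{r(\hat h_I)+\Delta\}. \tag{6}$$

Otherwise report the default on $I$.

Denote the result by $\hat{\mathcal C}$. With complete pilots and $\delta=1$, the rule is to double the number of cells until the pilots are fitted as accurately as the sparse sample permits. All constants depend only on known quantities. They have not been optimized, and $\hat{\mathcal C}$ is conservative.

### 3.3 An SCC with exact coverage

The next corridor involves no such constants. A *panel* is a set of $d$ complete pilots with linearly independent covariates. Its *panel curve* is the solution $W(t)\in\mathbb R^d$ of the $d$ equations $\mathbf x_a^{\mathsf T}W(t)=Y_a^\circ(t)$.

Let $B=2^p$ and suppose $\alpha B\in\{1,\dots,B-1\}$. Form $B$ disjoint groups indexed by $z\in\{0,1\}^p$, each with $n$ sparse subjects and one panel. Write $W_z$ for the panel curve and $\Pi_{h,z}$ for the spline fit in group $z$.

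Two further panels, with curves $W'$ and $W''$, select the knots. Let $\tilde h$ be the largest spacing with $e_h(W'-W'')\le r(h)$. In group $z$ compute

$$\tilde m_z=W_z+\Pi_{\tilde h,z}\big[Y_{ij}-\mathbf X_i^{\mathsf T}W_z(T_{ij})\big]. \tag{7}$$

Let $\tilde m=B^{-1}\sum_z\tilde m_z$, and let $\tilde w$ be the $(\alpha B)$th largest of the $B-1$ numbers

$$\Big\|B^{-1}\sum_z(-1)^{y\cdot z}\tilde m_z\Big\|,\qquad y\in\{0,1\}^p\setminus\{0\}.$$

**Theorem 3** *Let $m$ and the trajectories be continuous.*

(i) *Suppose that, given the covariates and visit times, the subjects are independent, and that for each subject the deviation $\eta_i-m$ and the measurement errors are jointly symmetric about zero. Then for every $n\ge2$ and every design,*

$$P(\|\tilde m-m\|<\tilde w)\le1-\alpha\le P(\|\tilde m-m\|\le\tilde w).$$

(ii) *Suppose that each group satisfies* (A1)–(A3), *and that $B$ and the panel covariates are fixed. Suppose also that all subjects share a Gaussian law for $Z$, with $\mathsf E[Z]_s\le1$ for some $0<s\le q$. Then $\tilde w=\mathcal O_p(\rho_s)$, uniformly over such laws and over all continuous $m$.*

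Thus $\tilde m\pm\tilde w$ has coverage exactly $1-\alpha$ unless $\|\tilde m-m\|=\tilde w$ has positive probability. The construction uses $(B+2)d$ complete pilots, for example $34d$ at level $31/32$. Part (i) uses only the linearity of the fit, so it also holds for smooth cubic or penalized splines.

## 4 Decomposition

The error of a spline fit splits into a stochastic part, which the sparse sample controls, and an approximation part, which it does not. Write $\epsilon_{ij}=\mathbf X_i^{\mathsf T}Z_i(T_{ij})+\sigma(T_{ij})\varepsilon_{ij}$.

**Proposition 2** *Under Assumptions* (A1)–(A3) *there are constants $c_0\in(0,1]$ and $C_0$ such that, for $n\ge3$, the following holds with probability at least $1-1/n$. For all $h$ with $r(h)\le c_0$, all cells $\chi$ of length $h$, and all bounded $g:[0,1]\to\mathbb R^d$,*

$$\big\|\Pi_h[\mathbf X_i^{\mathsf T}g(T_{ij})+\epsilon_{ij}]-g\big\|_\chi\le C_0\{e_h(g;\chi)+r(h)\}.$$

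The unknown term $e_h(m;\chi)$ is a seminorm of $m$. The next proposition shows that the pilots bound any one such seminorm, whatever the covariance of the trajectories.

**Proposition 3** *Let $\kappa\ge1$, let $\varrho$ be a continuous seminorm on $C[0,1]$, and put $\varrho(m)=\max_l\varrho(m_l)$.*

(i) *Under any law in $\mathcal G_\beta$, for $0<\lambda\le1$,*

$$P\Big\{\max_a\varrho(\mathbf x_a^{\mathsf T}\eta_a^\circ)<\lambda c_x\varrho(m)\Big\}\le\lambda^\kappa .$$

(ii) *Under any law in $\mathcal D^\pi_\beta$,*

$$P\Big\{\max_a\varrho(\mathbf x_a^{\mathsf T}\eta_a^\circ)<c_x\varrho(m)\Big\}\le(1-\pi)^\kappa .$$

Since $e_h$ is monotone in $h$, this bound is needed at only one nonrandom spacing per window. No union bound over spacings arises, and so the number of pilots need not grow with $n$.

**Proposition 4** *Let Assumptions* (A1)–(A5) *hold, with $\kappa\ge1$ and $n\ge n_0$.*

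(i) *The coverage of $\hat{\mathcal C}$ is at least $1-\alpha/2-2/n$ over $\mathcal G_\beta$. If $\delta=1$, it is at least $1-(1-\pi)^\kappa-2/n$ over $\mathcal D^\pi_\beta$.*

(ii) *Always $|\hat{\mathcal C}|_I\le C\rho_\beta$. Under any law in $\mathcal P_\beta$, with probability at least $1-1/n$, all windows satisfy*

$$|\hat{\mathcal C}|_I\le C\min_{h\le\delta}\Big\{r(h)+A\max_{a\le k}e_h(\eta_a^\circ;I)\Big\}+C\Delta. \tag{8}$$

## Appendix A

The letters $c,C$ denote positive constants whose values may change from line to line. They, and $n_0$, may depend on $d,k,q,s,\beta,\gamma,\alpha,\pi$, the pilot covariates and the constants in the assumptions. Euclidean length is written $|\cdot|$, and total variation distance ${\rm TV}$.

### A.1 Technical assumptions

- **(A1)** The covariates and the numbers $N_i\ge1$ are nonrandom, or are conditioned upon. They satisfy $|\mathbf X_i|\le1$, $|\mathbf x_a|\le1$, $\sum_iN_i\le C_Nn$ and $n^{-1}\sum_i\mathbf X_i\mathbf X_i^{\mathsf T}\ge c_H\mathbf I$ with $c_H>0$. The number and covariates of the pilots do not depend on $n$.
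- **(A2)** The times $T_{ij}$ are i.i.d. with an unknown density $f$ such that $0<c_f\le f\le C_f$. The variables $\varepsilon_{ij}$ and $\varepsilon^\circ_{a,t}$ are standard normal, and $0\le\sigma\le1$. The trajectories are identically distributed with continuous paths. All these random elements are independent.
- **(A3)** The mean $m$ is continuous, and $\mathsf E\exp\{\mathbf v^{\mathsf T}Z(t)\}\le\exp(|\mathbf v|^2/2)$ for all $\mathbf v\in\mathbb R^d$ and all $t$.
- **(A4)** $\|m\|\le1$ and, if $\beta>0$, $[m]_\beta\le1$.
- **(A5)** $0<\alpha\le1/4$ and $0\le\beta\le q$, with $\beta=0$ only for complete pilots. The level $\tau\in[0,1]$ is known. Both $M$ and $1/\delta$ are powers of two, and $\delta\ge n^{-\gamma}$ for a fixed $\gamma<1/(2q+1)$.

The bounds equal to one are normalizations, and other known bounds change only the constants.

### A.2 Preliminaries

**Lemma 1** (Latała and Oleszkiewicz 1999) *Let $D$ be a centered Gaussian element of a separable Banach space, $\varrho$ a continuous seminorm, and $\xi$ a standard normal variable. If $x,y>0$ and $P\{\varrho(D)\le x\}\ge P(|\xi|\le y)$, then $P\{\varrho(D)\le tx\}\ge P(|\xi|\le ty)$ for all $t\ge1$.*

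Integration over $t$ then gives $\mathsf E\varrho(D)\le x(1+1/y)$.

For a cell $\chi$ of length $h$, let $\phi_\chi(t)\in\mathbb R^q$ consist of the first $q$ Legendre polynomials on $\chi$, extended by zero. Normalize them so that $h^{-1}\int\phi_\chi\phi_\chi^{\mathsf T}=\mathbf I$. Then $|\phi_\chi|\le q$.

**Lemma 2** *Let the pilots lie on a grid, with $\kappa\ge1$, $\Delta\le c_0\rho_\beta$ and $n\ge n_0$. Then $h_0\le\delta$, and there is a constant $C_1$ such that:*

(a) *$e_h(Sg;I)\le C_1e_h(g;I)$ for all bounded $g$, all windows $I$ and all $h\le\delta$;*

(b) *$\|Sm-m\|\le C_1\{r(1)+\Delta\}$ under* (A4);

(c) *$A\max_a\|S(\tau\varepsilon_a^\circ)\|\le C_1\Delta$ with probability at least $1-1/n$.*

*Proof* Since $r(1)\le\rho_\beta$, Assumption (A5) gives $h_0\le C(\log n/n)^{1/(2\beta+1)}\le\delta$ for large $n$. Since $\Delta\ge M^{-\beta}$, each cell $\chi$ of length $h_0$ contains $Mh_0\ge q$ grid points.

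The matrix $(Mh_0)^{-1}\sum_{t\in\mathbb T}\phi_\chi(t)\phi_\chi(t)^{\mathsf T}$ depends only on the integer $Mh_0$. It is positive definite and tends to $\mathbf I$ as that integer grows. Its inverse is therefore uniformly bounded, and so $\|Sg\|_\chi\le C\|g\|_\chi$.

For $h\ge h_0$ the map $S$ fixes $\mathcal S_h$, which gives (a). For $h<h_0$ the left side of (a) is zero. By (3), $\|Sm-m\|\le Ce_{h_0}(m)\le Ch_0^\beta$, which gives (b).

The functions $S(\tau\varepsilon^\circ_a)$ have in total $kq/h_0\le kq\,n^{1/(2\beta)}$ Legendre coefficients. Each is centered normal with variance at most $C\tau^2/(Mh_0)$. Hence, with probability at least $1-1/n$,

$$A\max_a\|S(\tau\varepsilon_a^\circ)\|\le C\Big(\frac{A^2\tau^2\log n}{Mh_0}\Big)^{1/2}\le C\Delta^{1+1/(2\beta)}h_0^{-1/2}\le C\Delta.\qquad\square$$

For complete pilots, (a)–(c) hold trivially with $C_1=1$.

All lower bounds use one construction. Take $f\equiv1$ and $\sigma\equiv1$, and let $\mathbf u$ be a unit vector attaining the minimum that defines $\kappa$. Call pilot $a$ *active* if $\mathbf x_a^{\mathsf T}\mathbf u\ne0$. Label the pilots as subjects $n+1,\dots,n+k$.

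Fix an infinitely differentiable $\psi$ supported in $(0,1)$, with $0\le\psi\le\psi(1/2)=1$. For a spacing $h<\delta$, let $\psi_\chi$ be $\psi$ translated and dilated to the cell $\chi$, and put $\Lambda=\delta/h$. For $s''=s$, and for $s''=\beta$ when $\beta>0$, there is $C_\psi\ge1$ such that

$$\Big[\sum_\chi c_\chi\psi_\chi\Big]_{s''}\le C_\psi h^{-s''}\max_\chi|c_\chi|. \tag{9}$$

Let $M_h$ be the number of grid points interior to a cell. Then $M_h\le Mh$, and $M_h=0$ for $h\le1/(2M)$. We read $M_h/\tau^2$ as zero if $M_h=0$, and as infinity if $\tau=0<M_h$ or the pilots are complete. Also $0\cdot\infty=0$.

**Lemma 3** *Fix a window $I$ and $\nu\ge0$. Let $Q_0$ be the law of the data when*

$$\eta_i=\mathbf u\Big(\nu\sum_\chi\xi_{i,\chi}\psi_\chi+\zeta_i\Big),\qquad 1\le i\le n+k.$$

*Here the $\xi_{i,\chi}$ are independent standard normal variables. The family of random functions $(\zeta_i)$ is independent of them, of the times and of the errors.*

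*Let $Q_1$ be the law when $\mathbf u\,\omega_i\psi_{\chi^*}$ is added to each $\eta_i$. The cell $\chi^*$ is uniform among the $\Lambda$ cells in $I$, and $\chi^*$ and $(\omega_i)$ are independent of each other and of everything else. Suppose $\mathsf E\omega_i^2\le\bar\theta^2$ for $i\le n$, and $\mathsf E\omega_i^2\le b^2$ for active pilots. Then*

$${\rm TV}(Q_0,Q_1)\le\Lambda^{-1/4}+\frac2{\log\Lambda}\Big\{C_Nn\bar\theta^2h+\kappa b^2\min\big(\nu^{-2},M_h/\tau^2\big)\Big\}. \tag{10}$$

*Proof* Assume the right side is finite. Collect the variables $\xi$, $\varepsilon$ and $\varepsilon^\circ$ into a standard normal vector $\Gamma$. Under $Q_0$ the data are a fixed function of $\Gamma$, the times and $(\zeta_i)$.

Under $Q_1$ they are the same function with $\Gamma$ replaced by $\Gamma+v_{\chi^*}$, where $v_\chi$ is defined as follows. It adds $\mathbf X_i^{\mathsf T}\mathbf u\,\omega_i\psi_\chi(T_{ij})$ to $\varepsilon_{ij}$. For an active pilot $a$, it does one of two things, according to which term attains the minimum in (10):

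- it adds $\omega_{n+a}/\nu$ to $\xi_{n+a,\chi}$; or
- it adds $\mathbf x_a^{\mathsf T}\mathbf u\,\omega_{n+a}\psi_\chi(t)/\tau$ to each $\varepsilon^\circ_{a,t}$.

No shift of a pilot is needed if $b=0$ or $M_h=0$. The vectors $v_\chi$ have disjoint supports, and $\mathsf E|v_\chi|^2$ is at most the expression in braces in (10).

Condition on the times, $(\zeta_i)$ and $(\omega_i)$. Replace by zero every $v_\chi$ with $|v_\chi|^2>\frac12\log\Lambda$. This changes the mixture $\Lambda^{-1}\sum_\chi N(v_\chi,\mathbf I)$ in total variation by at most the fraction of vectors replaced. By Markov's inequality, the expected fraction is at most the second term of (10).

By orthogonality, the modified mixture has chi-square divergence from $N(0,\mathbf I)$ equal to

$$\Lambda^{-2}\sum_\chi\big(e^{|v_\chi|^2}-1\big)\le\Lambda^{-1/2}.$$

Its total variation distance from $N(0,\mathbf I)$ is therefore at most $\Lambda^{-1/4}$. Averaging over the conditioning variables proves (10). $\square$

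### A.3 Proofs of Propositions 1–4

*Proof of Proposition 2* There are at most $2n$ cells whose length satisfies $r(h)\le1$. For such a cell put $\mathbf D_{ij}=\phi_\chi(T_{ij})\otimes\mathbf X_i$ and

$$\hat{\mathbf V}=(nh)^{-1}\sum_iN_i^{-1}\sum_j\mathbf D_{ij}\mathbf D_{ij}^{\mathsf T}.$$

Then $\mathsf E\hat{\mathbf V}\ge c_fc_H\mathbf I$. Let $p_i\in[0,1]$ be the fraction of the visits of subject $i$ that fall in $\chi$, so that $\mathsf Ep_i^2\le\mathsf Ep_i\le C_fh$.

Each entry of $\hat{\mathbf V}$, and also $(nh)^{-1}\sum_ip_i$, is a sum of independent terms bounded by $q^2p_i/(nh)$. The total variance is at most $C/(nh)$. By Bernstein's inequality and a union bound, with probability at least $1-1/(2n)$ all these sums lie within $Cr(h)$ of their means. For a small enough $c_0$, we then have

$$\hat{\mathbf V}\ge\tfrac12c_fc_H\mathbf I,\qquad\sum_ip_i\le Cnh\qquad\text{whenever }r(h)\le c_0. \tag{11}$$

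On $\chi$, the Legendre coefficients of $\Pi_h[y]$ are $(nh)^{-1}\hat{\mathbf V}^{-1}\sum_iN_i^{-1}\sum_j\mathbf D_{ij}y_{ij}$. By (11), the fit reproduces polynomial coefficient functions, and $\|\Pi_h[y]\|_\chi\le C\max_{T_{ij}\in\chi}|y_{ij}|$. Consequently, for every bounded $g$,

$$\|\Pi_h[\mathbf X_i^{\mathsf T}g(T_{ij})]-g\|_\chi\le Ce_h(g;\chi).$$

Now condition on times satisfying (11). Assumptions (A2) and (A3) give $\mathsf Ee^{\lambda\epsilon_{ij}}\le e^{\lambda^2}$. By convexity,

$$\mathsf E\exp\Big(\sum_jc_j\epsilon_{ij}\Big)\le\exp\Big\{\Big(\sum_j|c_j|\Big)^2\Big\}.$$

As the subjects are independent, each coefficient of $\Pi_h[\epsilon]$ is sub-Gaussian with variance parameter at most $C\sum_ip_i^2/(nh)^2\le C/(nh)$. A union bound gives $\|\Pi_h[\epsilon]\|_\chi\le Cr(h)$ for all the cells, except with probability $1/(2n)$. $\square$

*Proof of Proposition 3* We may assume $\varrho(m)=\varrho(m_l)>0$. By the Hahn–Banach theorem there is a linear functional $\ell$ with $|\ell|\le\varrho$ and $\ell(m_l)=\varrho(m)$. It is continuous because $\varrho$ is.

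The vector $\mathbf v=(\ell(m_1),\dots,\ell(m_d))^{\mathsf T}$ has length at least $\varrho(m)$. Hence there are $\kappa$ nonrandom indices $a$ for which $\mu_a=\mathbf x_a^{\mathsf T}\mathbf v$ satisfies $|\mu_a|\ge c_x\varrho(m)$. The variables

$$V_a=\ell(\mathbf x_a^{\mathsf T}\eta_a^\circ)=\mu_a+\ell(\mathbf x_a^{\mathsf T}Z_a^\circ)$$

are independent, and $\varrho(\mathbf x_a^{\mathsf T}\eta^\circ_a)\ge|V_a|$.

In case (ii), $\mu_a(V_a-\mu_a)\ge0$ with probability at least $\pi$, and then $|V_a|\ge|\mu_a|$.

In case (i), the event $|V_a|<\lambda|\mu_a|$ says that the centered normal variable $1-V_a/\mu_a$ lies in $(1-\lambda,1+\lambda)$. This is impossible if the variable is degenerate. Otherwise its density decreases on $(0,1+\lambda)$ and has mass at most $1/2$ there, so the probability is at most $\lambda/(1+\lambda)\le\lambda$.

Multiplying over the $\kappa$ indices proves both claims. $\square$

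*Proof of Proposition 4* On the event of Proposition 2 the default corridor covers $m$, by (3) and (A4). If $\Delta>c_0\rho_\beta$, all the claims follow. Assume therefore that $\Delta\le c_0\rho_\beta$, and let $\mathcal E$ be the event in Lemma 2(c).

(i) Fix a window $I$. Call a spacing $h\le\delta$ *bad* if

$$e_h(Sm;I)>3C_1K\{r(h)+\Delta\}.$$

Since $r(h)\to\infty$ as $h\to0$, there are finitely many bad spacings. If there are any, let $h^*$ be the smallest. It is nonrandom.

Suppose that $\mathcal E$ occurs and $\hat h_I$ is bad, so that $h^*\le\hat h_I$. As $h$ decreases, the left side of (5) does not increase and the right side increases. Hence (5) holds at $h^*$, and

$$A\max_ae_{h^*}\big(S(\mathbf x_a^{\mathsf T}\eta_a^\circ);I\big)\le3C_1\{r(h^*)+\Delta\}<K^{-1}e_{h^*}(Sm;I). \tag{12}$$

Apply Proposition 3 to $\varrho(g)=e_{h^*}(Sg;I)$. Over $\mathcal G_\beta$, the event (12) has probability at most

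$$(c_xKA)^{-\kappa}=\delta(\alpha/2)^\kappa\le\delta\alpha/2,$$

and the sum over the $1/\delta$ windows is at most $\alpha/2$. Over $\mathcal D_\beta^\pi$ with $\delta=1$, we have $A=1$ and $K^{-1}\le c_x$, so the probability is at most $(1-\pi)^\kappa$.

If $\hat h_I$ is not bad, Lemma 2(b) gives

$$e_{\hat h_I}(m;I)\le(3K+1)C_1\{r(\hat h_I)+\Delta\}.$$

Whenever (6) is reported, $r(\hat h_I)\le c_0$. On the event of Proposition 2, the corridor (6) therefore covers $m$ on $I$. That event and $\mathcal E$ each fail with probability at most $1/n$, which proves (i).

(ii) By Step 4,

$$|\hat{\mathcal C}|_I\le C\min\{\rho_\beta,\ r(\hat h_I)+\Delta\}.$$

Fix $h\le\delta$. If $\hat h_I\ge h$, then $r(\hat h_I)\le r(h)$. Otherwise (5) fails at the spacing $2\hat h_I\le h$. On $\mathcal E$, Lemma 2(a) then gives

$$2C_1r(2\hat h_I)\le A\max_ae_{2\hat h_I}\big(S(\mathbf x_a^{\mathsf T}\eta^\circ_a);I\big)\le CA\max_ae_h(\eta_a^\circ;I).$$

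Since $r(\hat h_I)=\sqrt2\,r(2\hat h_I)$, inequality (8) follows. $\square$

*Proof of Proposition 1* Choose $h\asymp(\log n/n)^{1/(2s+1)}$. By Jensen's inequality and (3), $e_h(m)\le\mathsf Ee_h(\eta)\le h^s$. Proposition 2 shows that $\hat m_h$, truncated to $[-1,1]$ in each coordinate, has risk at most $C\rho_s+2/n$.

For the lower bound, apply Lemma 3 with $\delta=1$, $\zeta_i=0$, $\omega_i\equiv\theta=c_1\rho_s$ and

$$\nu=\frac{h^s}{4C_\psi(\log\Lambda)^{1/2}}. \tag{13}$$

The expected maximum of $\Lambda\ge2$ absolute standard normal variables is at most $2(\log\Lambda)^{1/2}$. By (9), the Gaussian term thus contributes at most $1/2$ to $\mathsf E[\eta]_s$. For small $c_1$, the law $Q_0$ and every component of the mixture $Q_1$ belong to $\mathcal G_\beta(s,[0,1])$.

The right side of (10) is at most $\Lambda^{-1/4}+Cc_1^2$, which is below $1/2$ for small $c_1$ and large $n$. The mean is zero under $Q_0$, and has norm at least $\theta/\sqrt d$ under each component of $Q_1$. Every estimator therefore errs by at least $\theta/(2\sqrt d)$, with probability at least $1/4$, under one of these laws. $\square$

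### A.4 Proof of Theorem 1

*Upper bound.* For $\kappa=0$ the default corridor suffices. For $\kappa\ge1$ and large $n$, the corridor $\hat{\mathcal C}$ is honest by Proposition 4(i).

In (8) take the largest spacing $h$ not exceeding $\{\log n/(nA^2)\}^{1/(2s+1)}$. By (A5), $h\le\delta$ for large $n$. Both $r(h)$ and $Ah^s$ are at most $CA^{1/(2s+1)}\rho_s$. For $P\in\mathcal G_\beta(s,I)$, inequality (3) gives

$$\mathsf E_P|\hat{\mathcal C}|_I\le C\{r(h)+kAh^s+\Delta\}+C/n\le C\{A^{1/(2s+1)}\rho_s+\Delta\}. \tag{14}$$

Together with $|\hat{\mathcal C}|_I\le C\rho_\beta$, this is the upper bound.

*Lower bound, Step 1: choice of scale.* Let $\kappa\ge1$, and let $w$ be the largest of

$$w_1=\min\{\rho_\beta,A^{1/(2s+1)}\rho_s\},\quad w_2=\min\{\rho_\beta,M^{-\beta}\},\quad w_3=\min\Big\{\rho_\beta,\Big(\frac{A^2\tau^2\log n}M\Big)^{\frac\beta{2\beta+1}}\Big\}.$$

For complete pilots only $w_1$ is present. The claimed rate is at most $3w$, so it suffices to prove $\mathsf W\ge cw$.

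If $w=w_1$, choose $h\asymp\log n/(nw^2)$. Since $\rho_s\le w_1\le\rho_\beta$,

$$nw^2h\le C\log n,\qquad w\le Ch^\beta,\qquad h\le C(\log n/n)^{1/(2s+1)}. \tag{15}$$

Moreover, $w_1\le A^{1/(2s+1)}\rho_s$ gives $w\le CAh^s$.

Otherwise let $h$ be the largest spacing not exceeding $w^{1/\beta}/2$. Then (15) holds again, because $w\le\rho_\beta$. If $w=w_2$, we have $M_h=0$. If $w=w_3$, we have $w^2M_h\le A^2\tau^2\log n$.

In all three cases, (15) and (A5) give $\log\Lambda\ge c\log n$ for large $n$. With $\nu$ as in (13), we obtain

$$nw^2h+(w/A)^2\min(\nu^{-2},M_h/\tau^2)\le C\log\Lambda. \tag{16}$$

*Step 2: the laws.* Put $\theta=c_1w$ with $c_1$ small. Choose one cell $\chi_I$ in each window, and let

$$\eta_i=\mathbf u\Big(\nu\sum_\chi\xi_{i,\chi}\psi_\chi+\sum_I\omega_{i,I}\psi_{\chi_I}\Big), \tag{17}$$

where the $\omega_{i,I}$ are independent $N(\theta,\theta^2)$ variables. This is a Gaussian process with mean $\theta\mathbf u\sum_I\psi_{\chi_I}$ and pointwise variance at most $\nu^2+\theta^2\le1$. By (9) and (15), its law belongs to $\mathcal G_\beta$ for small $c_1$.

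Deleting from (17) the term $\omega_{i,I}\psi_{\chi_I}$ of one window $I$ gives another law in $\mathcal G_\beta$. It has $m=0$ on $I$, and $\mathsf E[\eta]_{s,I}\le1/2$ by (9) and (13). It therefore belongs to $\mathcal G_\beta(s,I)$.

Now draw the cells $\chi_I$ independently and uniformly. Write $\bar P$ for the resulting mixture of the laws (17), and $\bar P^I$ for the mixture with the term of window $I$ deleted.

*Step 3: pilots that look smooth by chance.* Define $b$ by

$$P\{|N(\theta,\theta^2)|\le b\}=(\delta/2)^{1/\kappa}=2^{-1/\kappa}/A.$$

The right side is at most $2^{-1/\kappa}<1$, so $b/\theta$ is bounded. On bounded sets of $y\ge0$ we have $P\{|N(1,1)|\le y\}\ge cy$. Hence $b\le C\theta/A$.

Let $F_I$ be the event that $|\omega_{n+a,I}|\le b$ for all $\kappa$ active pilots. These events are independent, and each has probability $\delta/2$.

Conditioning on $F_I$ affects only those $\kappa$ amplitudes. Lemma 3 therefore applies with $Q_0=\bar P^I$, $Q_1=\bar P(\cdot\mid F_I)$, $\zeta_i=\sum_{I'\ne I}\omega_{i,I'}\psi_{\chi_{I'}}$ and $\bar\theta^2=2\theta^2$. By (16), for small $c_1$ and large $n$, the laws of the data satisfy

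$${\rm TV}\big(\bar P^I,\bar P(\cdot\mid F_I)\big)\le\Lambda^{-1/4}+Cc_1^2\le0.01. \tag{18}$$

*Step 4: conclusion.* Let $\mathcal C$ be honest over $\mathcal G_\beta$, and suppose that

$$\bar P^I\big(|\mathcal C|_I\ge\theta/\sqrt d\big)<0.01\qquad\text{for every window }I. \tag{19}$$

Let $E_I$ be the event that, at the midpoint of every cell in $I$, all $d$ intervals contain zero and are shorter than $\theta/\sqrt d$. Honesty, $\alpha\le1/4$ and (19) give $\bar P^I(E_I)\ge0.74$. By (18), $\bar P(E_I\mid F_I)\ge0.73$.

Under (17), the mean at the midpoint of $\chi_I$ is $\theta\mathbf u$, which has a coordinate of modulus at least $\theta/\sqrt d$. Each event $E_I$ therefore implies noncoverage, and

$$\alpha\ge\bar P\Big(\bigcup_IE_I\Big)\ge\bar P\Big(\bigcup_IF_I\Big)-\sum_I\bar P(F_I\setminus E_I)\ge1-e^{-1/2}-\frac{0.27}2>\frac14 .$$

This is a contradiction, so (19) fails for some $I$. Some component of $\bar P^I$ then has $\mathsf E|\mathcal C|_I\ge0.01\,\theta/\sqrt d$, as required.

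If $\kappa=0$, take $w=\rho_\beta$ and $h\asymp\log n/(nw^2)$, so that (15) holds. There are no active pilots, and (18) holds with $F_I$ the sure event. Then (19) would give $\alpha\ge\bar P(E_I)\ge0.73$, which is again a contradiction. $\square$

### A.5 Proof of Theorem 2

Suppose first that $(1-\pi)^\kappa<\alpha$. By Proposition 4(i), $\hat{\mathcal C}$ is honest over $\mathcal D_\beta^\pi$ for large $n$. The width bound (14) did not use Gaussianity. The lower bound follows from Theorem 1, because both classes contain $\mathcal G_\beta$.

Now suppose that $(1-\pi)^\kappa>\alpha$. The default corridor gives the upper bound. For the lower bound, choose an integer $L$ such that

$$\alpha(1-\pi)^{-\kappa}\le1-3/L.$$

Take $h\asymp(\log n/n)^{1/(2\beta+1)}$ and $\theta=c_1\rho_\beta$. Let $P_0$ be the law with $\eta\equiv0$, which belongs to every class under consideration.

For a cell $\chi$ and $y\in\{1/L,2/L,\dots,1\}$, let $P_{\chi,y}$ be the law with

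$$\eta_i=\mathbf u\,\omega_i\psi_\chi,\qquad P(\omega_i=y\theta/\pi)=\pi,\quad P(\omega_i=0)=1-\pi.$$

Its mean is $m_{\chi,y}=y\theta\mathbf u\psi_\chi$. For small $c_1$, Assumption (A4) holds by (9), and (A3) holds by Hoeffding's lemma. Every $\ell(Z)$ is a multiple of a centered Bernoulli variable, so $P_{\chi,y}\in\mathcal D_\beta^\pi$. If $\pi=1/2$, then $P_{\chi,y}\in\mathcal D_\beta^{\rm sym}$.

Let $\bar P_y$ be the uniform mixture over $\chi$. Let $F$ be the event that all active pilots have $\omega_i=0$, so that $\bar P_y(F)=(1-\pi)^\kappa$. Apply Lemma 3 with $\nu=b=0$, $\zeta_i=0$ and $\bar\theta^2=\theta^2/\pi$. For small $c_1$ and large $n$ it gives, for every $y$,

$${\rm TV}\big(P_0,\bar P_y(\cdot\mid F)\big)\le1/L.$$

Let $\mathcal C$ be honest, and let $E$ be the event $|\mathcal C|_{[0,1]}<\theta/(L\sqrt d)$. Let $E_y$ be the event that $E$ occurs and $\mathcal C$ covers $m_{\chi,y}$ for some $\chi$.

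For $y\ne y'$ and any cells $\chi,\chi'$, we have $\|m_{\chi,y}-m_{\chi',y'}\|\ge\theta/(L\sqrt d)$. The events $E_y$ are therefore disjoint, and $P_0(E_y)\le1/L$ for some $y$. For this $y$, the event $E\setminus E_y$ implies noncoverage under every $P_{\chi,y}$. Thus

$$\alpha\ge\bar P_y(F)\,\bar P_y(E\setminus E_y\mid F)\ge(1-\pi)^\kappa\{P_0(E)-2/L\}.$$

It follows that $P_0(E)\le1-1/L$, and hence $\mathsf E_{P_0}|\mathcal C|_{[0,1]}\ge\theta/(L^2\sqrt d)=c\rho_\beta$. $\square$

### A.6 Proof of Theorem 3

Write $D_z=W_z-m$. This is a linear function of the deviations of the pilots in panel $z$. By (7),

$$U_z:=\tilde m_z-m=D_z+\Pi_{\tilde h,z}\big[\epsilon_{ij}-\mathbf X_i^{\mathsf T}D_z(T_{ij})\big]. \tag{20}$$

The function $m$ has cancelled, both here and in $W'-W''$.

(i) Condition on the covariates, the times and the two selection panels, so that $\tilde h$ is fixed. By (20), the $U_z$ are independent and symmetric. Put

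$$R_y=\Big\|B^{-1}\sum_z(-1)^{y\cdot z}U_z\Big\|,\qquad y\in\{0,1\}^p.$$

Then $R_0=\|\tilde m-m\|$. For $y\ne0$ the signs sum to zero, so these $R_y$ are the numbers that define $\tilde w$.

Multiplying each $U_z$ by $(-1)^{y'\cdot z}$ preserves the joint law and sends $R_y$ to $R_{y+y'}$, with addition modulo two. The law of the array $(R_y)$ is therefore invariant under translations of the index.

We have $R_0>\tilde w$ exactly when fewer than $\alpha B$ of the other entries are at least $R_0$. In any array, at most $\alpha B$ indices have this property. By invariance, $P(R_0>\tilde w)\le\alpha$.

Likewise, $R_0\ge\tilde w$ exactly when fewer than $\alpha B$ entries exceed $R_0$. At least $\alpha B$ indices have this property, so $P(R_0\ge\tilde w)\ge\alpha$. This proves (i).

(ii) Let $D=W'-W''$. It is centered Gaussian, and $\mathsf Ee_h(D)\le Ch^s$ by (3). If $\tilde h<h$, then $r(2\tilde h)<e_{2\tilde h}(D)\le e_h(D)$. Hence $r(\tilde h)\le r(h)+\sqrt2\,e_h(D)$ for every $h$, and so

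$$\mathsf E\,r(\tilde h)\le C\rho_s. \tag{21}$$

Fix $\lambda\in(0,1)$, and let $h^*$ be the largest spacing with $P\{e_{h^*}(D)\le r(h^*)\}\ge\lambda$. The event $\tilde h>h^*$ implies $e_{2h^*}(D)\le r(2h^*)$, so its probability is less than $\lambda$. Lemma 1 gives $\mathsf Ee_{h^*}(D)\le C_\lambda r(h^*)$.

Since $W''-m$ is centered and independent of $W'$, Jensen's inequality gives $\mathsf Ee_{h^*}(W'-m)\le\mathsf Ee_{h^*}(D)$. For each pilot $a$ in the panel of $W'$, the function $\mathbf x_a^{\mathsf T}(W'-m)$ has the law of $\mathbf x_a^{\mathsf T}Z$. These $\mathbf x_a$ form a basis, so $\mathsf Ee_{h^*}(Z)\le C\,\mathsf Ee_{h^*}(W'-m)$. Therefore

$$\mathsf Ee_{h^*}(D_z)\le C\,\mathsf Ee_{h^*}(Z)\le C'_\lambda r(h^*)\qquad\text{for all }z.$$

By Markov's inequality, with probability at least $1-2\lambda$ we have $\tilde h\le h^*$ and

$$\max_ze_{\tilde h}(D_z)\le\max_ze_{h^*}(D_z)\le C''_\lambda r(h^*)\le C''_\lambda r(\tilde h).$$

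By (21), $r(\tilde h)\le c_0$ with probability tending to one. Proposition 2 holds simultaneously for all $g$ and all such spacings, so it applies to (20) in each group with $g=-D_z$. With probability at least $1-2\lambda-o(1)$,

$$\tilde w\le\max_z\|U_z\|\le C_0(C''_\lambda+1)\,r(\tilde h).$$

Together with (21), this proves (ii). $\square$
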